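# From duplicated to shared computations in multi-operator cluster DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-operator cluster DAGs (MCDAGs) solve influence diagrams at small width by giving each utility function its own copy of the probabilistic computations. With $n$ variables and $m$ utility functions and decisions, this can create about $nm$ clusters. Identical clusters may be merged, and we ask how much this saves. We prove that it always saves a polynomial factor, provided that the junction trees are chosen jointly. Every influence diagram of MCDAG width $w$, whatever its treewidth, has an MCDAG of width at most $2w$ and size $O_w(nm^{1-1/(4w)}+m)$. Both bounds are nearly necessary. No circuit of sums, products and maxima can bring the exponent of $m$ below $1-1/(w-1)$, and at width $2w-4$ merging may save only a constant factor.

## 1 INTRODUCTION

Local computation schemes for influence diagrams [Shenoy, 1992; Jensen *et al.*, 1994; Madsen and Jensen, 1999] are usually compared by their width, which determines the size of their largest table. The MCDAG architecture of Pralet, Schiex and Verfaillie [2006] is never wider than a strong junction tree, and can be much narrower. Much of the gain comes from *duplication*: sums are distributed over the utility functions, and each copy is pruned and decomposed separately. The width does not count these copies. Section 3.3 of that paper observes that copies may contain identical clusters, which can be merged, but does not estimate the saving.

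One might expect no guaranteed saving, since the copies are pruned differently and their union can have arbitrarily large treewidth. We show that narrow copies cannot avoid repeating each other. For fixed MCDAG width $w$, the worst-case size after merging is as follows.

| Width allowed | Worst-case size |
|---|---|
| from $w$ to $2w-4$ | of order $nm$ |
| any constant $\ge 2w$ | between $nm^{1-1/(w-1)}$ and $nm^{1-1/(4w)}+m$ |

Section 2 states the question and gives two examples. Section 3 builds the merged architecture, and Section 4 establishes its limits. Related work is discussed in Section 5 and extensions in Section 6. Proofs are in the Appendix.

## 2 MOTIVATIONS

**Notations and definitions** We consider no-forgetting influence diagrams with chance variables $C$, decision variables $D$ and utility functions $U$. Put $n=|C|+|D|$, $m=|U|+|D|$ and $N=n+m$. Each $x\in C$ has a conditional probability table $P_x$ on its family $fa(x)=\{x\}\cup pa(x)$. Parents, children and paths refer to the DAG $G$ on $C\cup D$ that retains only the arcs entering chance variables.

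The maximal expected utility (MEU) is obtained from $(\prod_x P_x)(\sum_i U_i)$ by eliminating the variables in reverse temporal order, with $\sum$ for chance variables and $\max$ for decisions. The notation $O_w$ hides factors depending only on $w$.

### 2.1 THE MACROSTRUCTURE

We recall the rewriting of [Pralet *et al.*, 2006]. The root starts as a sum of *terms*, the term of $U_i$ being the *product node* $U_i\prod_xP_x$. The children of any node are called its *factors*. Variables are treated in reverse temporal order.

- For a chance variable, the factors of each term that contain it are gathered in a *sum node* $(\sum_H,\times,\cdot)$, and directly nested sum nodes are flattened. As long as some $h\in H$ occurs only in $P_h$, both are deleted. Empty nodes are dropped.
- For a decision, the terms that contain it are replaced by one term. This consists of their common factors not containing the decision, together with a *max node* $(\max_S,+,\cdot)$ whose factors are the remainders of these terms. Directly nested max nodes are flattened.

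The result is the *macrostructure*. The *scope* of a node is the set of its uneliminated variables. The width of a sum or max node is the size of the largest hyperedge created when its variables are eliminated, in the best order, from the hypergraph of its factors' scopes. The maximum over these nodes is $w_{mcdag}$. Throughout, $w\ge\max(1,w_{mcdag})$.

**Proposition 1.** *The macrostructure has at most $m$ product nodes, each with at most $w+2$ factors. Every sum node is a factor of a product node. Moreover:*

*(a) Every sum or max node has a tree decomposition of width at most $w$ in which the scope of the node, and that of each factor, is contained in a bag.*

*(b) The factors of a sum node $(\sum_H,\times,\cdot)$ are tables $P_x$, for $x$ in some $K\subseteq C$, and at most one* core*, which is a utility function or a max node. Let $T$ be the union of the scopes of the node and of its core. Every $h\in H\setminus T$ belongs to $K$ and has a child in $K$.*

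### 2.2 QUANTIFYING THE COST OF DUPLICATION

A *junction tree* for a sum or max node is a rooted tree of clusters. Each factor of the node is an operand of exactly one cluster, and each non-root cluster is an operand of its parent. A cluster combines its operands and may eliminate variables that occur in no factor outside its subtree. The root returns the value of the node.

**Definition 1.** *A* merged MCDAG *is obtained by choosing a junction tree for every sum and max node, making every other node a single cluster, and repeatedly identifying clusters with the same operators, operands and eliminated variables. Its* size *is the total number of operands of its clusters. Its* width *is the largest number of variables in the operands of one cluster, minus one.*

If domains have at most $d$ values, message passing returns the MEU and optimal decision rules in $O(\text{size}\cdot d^{1+\text{width}})$ operations.

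We use the following standard fact. If a node has $f$ factors and a tree decomposition of width $k$ with its scope in a bag, then it has a junction tree of width at most $k$ and size $O(f)$. To obtain it, root the decomposition at that bag, assign the factors to bags, drop empty branches, and fuse each cluster whose only operand is another cluster with that cluster.

Proposition 1 thus gives width $w$ and size $O_w(nm)$ before any merging, whereas a strong junction tree has size $O(N)$.

### 2.3 TWO EXAMPLES

Neither example needs a decision, so each sum node consists of one utility function and the tables of its ancestors.

**Example 1 (long-range utilities).** Let $L\ge k$. The variables are $x_1,\dots,x_{3L}$, and the parents of each are its (at most) $k$ immediate predecessors. There is a utility $U_a(x_a,x_{a+L})$ for each $L<a\le2L$.

Eliminating from left to right, with $x_a$ last, shows that $w_{mcdag}\le k+1$. However, every message computed after position $a$ carries $x_a$, so it is of no use to the other utilities.

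**Example 2 (parallel chains).** There are roots $r_1,\dots,r_L$ and $k$ groups of $q$ chains. Chain $c$ has variables $x_{c,1},\dots,x_{c,L}$. The parents of $x_{c,i}$ are $r_i$ and, if $i>1$, $x_{c,i-1}$. For each choice $a$ of one chain per group, a utility $U_a$ depends on the last variables of the $k$ chosen chains. Thus $n=(kq+1)L$ and $m=q^k$.

Sweeping along the $k$ chosen chains shows that $w_{mcdag}\le k+1$. The diagram itself has treewidth at least $\min(L,kq)$, as one sees by contracting each chain.

Example 2 suggests why some saving is unavoidable. Making all $m$ copies different takes about $m^{1/k}$ chains, so each chain has length only about $n/m^{1/k}$.

## 3 THE MERGED ARCHITECTURE

We cut every sum node into pieces of at most $t$ variables, for an integer $t\ge1$ chosen later. We then show that few distinct pieces can occur in the whole diagram. No bound on the number of children of a variable is available, and even with bounded degrees there can be exponentially many connected sets of size $t$. The count relies instead on the pruning expressed by Proposition 1(b).

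### 3.1 CONES

**Definition 2.** *A* cone *of $y\in C$ is a set $J$ of variables, not containing $y$, each of which has a directed path to $y$ within $J\cup\{y\}$. Its* border *is the set of parents of members of $J\cup\{y\}$ that lie outside $J$. The cone is* small *if $|J|\le t$ and its border has at most $2w$ elements. We write $A(y)$ for the union of the small cones of $y$.*

There may be many small cones, but together they cover few variables.

**Proposition 2.** *For every $y$, $|A(y)|\le 2t(2w+1)4^{2w+1}$.*

Define the *load* of a variable by $\mu(v)=|\{y\in C: v\in A(y)\}|$, and let $\mu(I)=\sum_{v\in I}\mu(v)$. By Proposition 2, the total load is $O_w(nt)$. Loads depend only on $G$, $w$ and $t$. They are what coordinates the decompositions of different sum nodes.

### 3.2 PATCHES

**Definition 3.** *Let $I\neq\emptyset$ and $Y$ be disjoint sets of chance variables, and let $\partial=\bigcup_{x\in I\cup Y}fa(x)\setminus I$. The pair $(I,Y)$ is a* patch *with* interior *$I$,* outlets *$Y$ and* boundary *$\partial$ if:*

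1. *$|I|\le t$, $\mu(I)\le t^2$ and $|\partial|\le2w$;*
2. *every interior variable has a child in $I\cup Y$, and every outlet has a parent in $I$;*
3. *the sets $fa(x)\cap I$, for $x\in I\cup Y$, form a connected hypergraph on $I$.*

*Its* value *is the table $\sum_I\prod_{x\in I\cup Y}P_x$ on $\partial$.*

The value of a patch does not depend on the sum node in which it occurs.

**Proposition 3.** *There are $O_w(nt^{4w-2})$ patches.*

### 3.3 DECOMPOSING THE SUM NODES

**Proposition 4.** *In every sum node, some disjoint groups of factors can be replaced by values of patches, their interiors being summed out, so that:*

- *the node keeps its value, has $O_w(1+n/t)$ factors, and has a junction tree of width at most $2w$ and size $O_w(1+n/t)$;*
- *each of these patches has a junction tree of width at most $2w$ and size $O_w(t)$.*

We choose one junction tree for each patch that occurs, and use it at all occurrences. These copies merge, leaving size
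$$O_w\big(nt^{4w-1}+m(1+n/t)\big).\tag{1}$$
Balancing the two contributions gives the main result.

**Theorem 1.** *Every influence diagram with $w_{mcdag}\le w$ has a merged MCDAG of width at most $2w$ and size*
$$O_w\big(nm^{1-1/(4w)}+m\big).$$
*For fixed $w$, it can be built from the macrostructure in time $O(nm\log N)$.*

The construction does not read the entries of the tables. For fixed $w$ and $d$, a compiled diagram can therefore be solved for any new probabilities and utilities in $O(N^{2-1/(4w)})$ operations, without division.

## 4 LIMITS OF MERGING

### 4.1 THE EXPONENT

A *monotone circuit* for a diagram has binary gates $+$, $\times$ and $\max$. Its inputs are table entries and nonnegative constants. It must output the MEU for all normalized probability tables and all nonnegative utilities, and it may exploit normalization in any way.

**Theorem 2.** *Let $w\ge2$, and take Example 2 with $k=w-1$ and binary variables. For all $q$ and $L$, every monotone circuit has at least $\frac1w\,nm^{1-1/(w-1)}-1$ gates.*

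With binary variables, a merged MCDAG of size $s$ and width $w'$ yields a monotone circuit with $O(2^{w'}s)$ gates. So the lower bound holds at every constant width, and the saving guaranteed by merging is $m^{\Theta(1/w)}$.

### 4.2 THE WIDTH

A patch has two sides, which is why the width doubles. This is unavoidable up to an additive constant.

**Theorem 3.** *Let $w\ge4$, and take Example 1 with $k=w-1$. Every merged MCDAG of width at most $2w-4$ has size at least $L(L-1)/(2w^2)=\Omega_w(nm)$.*

### 4.3 FINDING THE COMMON CLUSTERS

The architecture of Theorem 1 has subquadratic size, but our construction takes quadratic time. There is a barrier to improving this, already at width 2.

**Theorem 4.** *Let $0<\varepsilon\le1$. Suppose that a deterministic algorithm, given any diagram with binary variables and $w_{mcdag}\le2$, computes in time $O(N^{2-\varepsilon})$ its MEU or a merged MCDAG of bounded width. Then, for every fixed $k$, a randomized algorithm detects cliques of size $2k$ in $\nu$-vertex graphs in time $\tilde O(\nu^{(k+1)(2-\varepsilon)})$.*

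For large $k$, this is polynomially faster than $\nu^{2k}$, and the reduction uses no matrix multiplication. The combinatorial clique hypothesis asserts that such a speed-up requires fast matrix multiplication. Under that hypothesis, solving a diagram once by combinatorial means is polynomially harder than solving it again after compilation.

## 5 COMPARISON WITH EXISTING WORK

We know of no earlier worst-case guarantee for sharing computations among queries that are narrow only after separate pruning. The closest results are the following.

- Pralet *et al.* [2006] introduce both duplication and merging, and analyze the width. Later work derives bounds on the MEU from MCDAGs [Marinescu *et al.*, 2021] and from submodel decompositions [Lee *et al.*, 2021]. Our question concerns the total size of the exact architecture.

- Delcher *et al.* [1996] and Acar *et al.* [2008] answer probabilistic queries in logarithmic time after preprocessing. Kanagal and Deshpande [2009] store shortcut tables in a junction tree. These methods need a narrow decomposition of the whole network, which Example 2 does not have.

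- Aslay *et al.* [2021] select intermediate tables to store for a workload of Bayesian network queries. Their selection is optimal for one fixed elimination order. Here each query may need its own order, and the saving is guaranteed for every workload.

Several tools are borrowed. Tabulating small pieces is the Four Russians idea [Arlazarov *et al.*, 1970]. Cutting a tree decomposition into two-sided pieces is standard in protrusion decompositions [Bodlaender *et al.*, 2016]. Proposition 2 uses important separators [Marx, 2006; Chitnis *et al.*, 2013], as in the proof of the anti-isolation lemma (see [Pilipczuk and Wahlström, 2018]). Theorem 2 uses the bound of Schnorr [1976] and the lower envelopes of Jerrum and Snir [1982]. Theorem 4 adapts the sliding-window reduction from cliques to cycles of Lincoln *et al.* [2018], with isolation in the style of Valiant and Vazirani [1986].

## 6 POSSIBLE EXTENSIONS

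The set of patches does not depend on the utilities, so the construction also applies to queries not known in advance. Call a set $S$ of variables of a Bayesian network *$w$-narrow* if the moral graph of its ancestors (including $S$) has treewidth at most $w$ once $S$ is made a clique. The sum node computing $P(S)$ from these ancestors satisfies (a) and (b) of Proposition 1. Propositions 3 and 4 therefore give the following.

**Corollary 1.** *For every Bayesian network on $n$ variables and all $w,t\ge1$, there is a library of $O_w(nt^{4w-2})$ tables, each on at most $2w$ variables, with the following property. For every $w$-narrow set $S$, the marginal $P(S)$ can be computed from the library and the original tables by $O_w(1+n/t)$ table operations of width at most $2w$.*

Beyond Proposition 1, the proof of Theorem 1 uses only the semiring laws. It thus applies to the possibilistic influence diagrams of [Pralet *et al.*, 2006, Section 6], whose macrostructure has the same shape.

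## 7 CONCLUSION

The worst-case cost of duplication depends sharply on the width allowed. Up to width $2w-4$, it is a full factor $m$. From width $2w$ on, it is $m^{1-\Theta(1/w)}$, and no monotone circuit improves this form of the exponent.

The results concern scaling in $n$ and $m$, and the hidden constants are at least exponential in $w$. We have not determined the exact exponent, which lies between $1-1/(w-1)$ and $1-1/(4w)$, nor the behavior at widths $2w-3$ to $2w-1$. Theorem 2 does not cover circuits with subtraction or division.

## APPENDIX: PROOFS

### Proof of Proposition 1

There are initially $|U|$ product nodes. Each decision creates at most one more, and the other steps only modify or delete them. So there are at most $m$.

The following properties are preserved by the rewriting:

- no table $P_x$ occurs in two factors of a product node;
- each term contains the table of every chance variable not yet treated;
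- exactly one factor of each product node involves a utility function.

Only the last needs comment. When a decision is treated, all its descendants have been summed. Suppose that a factor made only of probability tables contains the decision. Among these tables, choose that of a descendant of the decision with no child among them. This table would have been deleted, a contradiction. So the decision occurs only in the factors involving utilities, and these enter the new max node.

It follows that a sum node has at most one core. By flattening, every sum node is a factor of a product node.

The scope of a product node has at most $w+1$ variables. Indeed, it is empty below the root. Below a max node, it contains an eliminated variable, and eliminating the first such variable creates a hyperedge containing the rest of the scope.

A factor made only of probability tables contains some $P_x$ such that $x$ has no child among these tables. Then $x$ is not summed in the factor, since otherwise it would have been deleted. So $x$ is in the scope of the product node. Different factors give different variables $x$. Hence there are at most $w+1$ such factors, and at most $w+2$ factors in all.

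(a) Every factor of a sum or max node contains a variable eliminated by that node, so its scope has at most $w+1$ variables. Every sum or max node is itself a factor of a product node or a sum node, so the same bound holds for its scope. Take the bags of an optimal elimination order, and add a root bag equal to the scope.

(b) Let $h\in H\setminus T$. When $h$ was treated, the factor holding $P_h$ was gathered in the sum node. The table $P_h$ is not inside the core, since $h$ would then be in the scope of the core. So $h\in K$. If $h$ had no child in $K$, it would occur only in $P_h$ and would have been deleted. ∎

### Proof of Proposition 2

In a digraph with vertices $y$ and $z$, a *separator* is a vertex set avoiding $y$ and $z$ that meets every path from $y$ to $z$. We use the bound on important separators [Chitnis *et al.*, 2013, Definition 4.1 and Lemma 4.2] in the following form.

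> For each $p$, there is a family $\mathcal F$ of at most $4^p$ separators of size at most $p$ such that, for every separator $S$ of size at most $p$, some $S^*\in\mathcal F$ leaves reachable from $y$ every vertex that $S$ leaves reachable.

For each $v\in A(y)$, choose a small cone $J_v$ containing $v$. Form an auxiliary digraph on $A(y)$ with arcs from each $v$ to the other members of $J_v$. Its out-degrees are less than $t$, so each of its subgraphs has a vertex with fewer than $2t$ neighbors. A greedy choice gives an independent set $Z$ with $|Z|\ge|A(y)|/(2t)$. Thus $J_v\cap Z=\{v\}$ for all $v\in Z$.

Reverse the arcs of $G$, and add a vertex $z$ with an arc from each member of $Z$. Take the family $\mathcal F$ for $p=2w+1$.

Fix $v\in Z$, and let $S_v$ consist of $v$ and the border of $J_v$. A path from $y$ that avoids $S_v$ stays within $\{y\}\cup(J_v\setminus\{v\})$, which contains no member of $Z$. So $S_v$ is a separator of size at most $p$. Since $J_v$ is a cone, $S_v$ leaves reachable some vertex $u$ with an arc to $v$.

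Some $S^*\in\mathcal F$ also leaves $u$ reachable. It must contain $v$, as otherwise the path continues through $v$ to $z$. Hence $Z\subseteq\bigcup\mathcal F$, and $|Z|\le p4^p$. ∎

### Proof of Proposition 3

Let $(I,Y)$ be a patch. For $y\in Y$, let $J_y$ be the set of variables of $I$ that have a directed path to $y$ within $I\cup\{y\}$. This is a nonempty cone whose border is contained in $\partial$. It is therefore small, and $J_y\subseteq A(y)$.

By condition 2 and acyclicity, the sets $J_y$ cover $I$. Each set $fa(x)\cap I$ with $x\in I\cup Y$ lies in a single $J_y$: take $y=x$ if $x\in Y$, and any $y$ with $x\in J_y$ otherwise. By condition 3, the outlets can be ordered as $y_1,\dots,y_r$ so that, for $i>1$,
$$J_{y_i}\cap(J_{y_1}\cup\dots\cup J_{y_{i-1}})\neq\emptyset.\tag{2}$$

Fix an order on the variables, and explore the patch in $r$ rounds. Round $i$ names $y_i$ and records it as seen. It then repeatedly takes the first unseen variable that is a parent of $y_i$ or of an interior variable already seen, and records it as interior or boundary. After round $i$, the interior variables seen are exactly those of $J_{y_1}\cup\dots\cup J_{y_i}$. In the end, the variables seen are those of $I\cup\partial$, at most $t+2w$ in all.

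The exploration, and hence the patch, can be reconstructed from the following data.

- The variable $y_1$, for which there are at most $n$ choices.
- For each boundary variable first seen as a parent, its rank among the variables seen. There are at most $t+2w$ choices.
- For each outlet $y_i$, $i>1$, first seen when it is named, its rank among the variables $y$ such that $A(y)$ meets the interior seen so far. It is one of them by (2), and there are at most $\mu(I)\le t^2$ choices.
- The number of rounds, which case applies to each boundary variable, and which previously seen boundary variable is named in each remaining round. There are $O_w(1)$ choices in all.

There are at most $2w-1$ boundary variables other than $y_1$. The number of patches is therefore $O_w\big(n\max(t+2w,t^2)^{2w-1}\big)=O_w(nt^{4w-2})$. ∎

### Proof of Proposition 4

Give each variable the weight $\lambda(v)=1/t+\mu(v)/t^2$. By Proposition 2, the total weight is $O_w(n/t)$.

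**Marking bags.** Take a decomposition as in Proposition 1(a), and contract each bag contained in an adjacent one. Adjacent bags then share at most $w$ variables. Root the tree, and assign each variable to the highest bag containing it.

Going upwards, mark a bag whenever the weight assigned to it and to the bags below it that are not cut off by a mark exceeds 1. This marks $O_w(n/t)$ bags. Also mark a bag containing the scope of the node, and one containing the scope of the core, if any. Finally, close the marked set under lowest common ancestors, which at most doubles it.

Let $X$ be the union of the marked bags. Then $T\subseteq X$ and $|X|=O_w(1+n/t)$.

Each maximal subtree $\mathcal S$ of unmarked bags has assigned weight at most 1. It is adjacent to at most one marked bag above it and, by the closure, to at most one below it. Let $S^+$ and $S^-$ be the intersections of adjacent bags across these two tree edges, a missing edge giving the empty set. Each has at most $w$ elements. Every variable of $X$ that appears in $\mathcal S$ belongs to $S^+\cup S^-$.

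**Finding the patches.** Call two variables of the node adjacent if they share a factor. Let $I$ be a connected component of the variables outside $X$, and let $Y$ be the set of variables of $K\setminus I$ with a parent in $I$.

Since $I\subseteq H\setminus T$, Proposition 1(b) shows that the factors meeting $I$ are exactly the $P_x$ with $x\in I\cup Y$, and that condition 2 holds. Condition 3 holds because $I$ is a component.

All bags meeting $I$ lie in a single subtree $\mathcal S$. Hence $\lambda(I)\le1$, which gives $|I|\le t$ and $\mu(I)\le t^2$. The boundary lies in $X$ and appears in $\mathcal S$, so $\partial\subseteq S^+\cup S^-$. Thus $(I,Y)$ is a patch.

Different components meet different factors. By distributivity, we can replace the factors of every component by the value of its patch.

**The reduced node.** Each patch has an outlet, and this outlet lies in $X$. No variable is an outlet of two patches, since its parents are pairwise adjacent. Each remaining table $P_x$ has $x\in X$, and $x$ is not an outlet. So at most $|X|+1$ factors remain.

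Replace each subtree $\mathcal S$ by the single bag $S^+\cup S^-$. This gives a tree decomposition of the reduced node, with its scope in a bag and all bags of size at most $2w$. The fact recalled in Section 2.2 gives the required junction tree.

**The patches.** For a patch arising from $\mathcal S$, add $S^-$ to every bag of $\mathcal S$ and restrict the bags to $I\cup\partial$. They have size at most $2w+1$, and the top bag contains $\partial$. The patch has at most $t+2w$ factors, so the same fact applies. ∎

### Proof of Theorem 1

For each of the $O_w(m)$ sum nodes, take the junction tree of the reduced node in Proposition 4. Attach to it the junction trees of its patches, always using the same tree for the same patch. The interior of a patch occurs in no other factor of the node, so the result is a junction tree for the original node.

After merging, the patches contribute $O_w(nt^{4w-2}\cdot t)$ to the size, by Proposition 3. The reduced nodes contribute $O_w(m(1+n/t))$. By Proposition 1, the max nodes, the product nodes and the root contribute $O_w(m)$, at width at most $w$. This proves (1). Take $t=\lceil m^{1/(4w)}\rceil$.

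For the running time, a small cone is found by a backward search that sees at most $t+2w$ variables and stops at no more than $2w$ of them. Trying all sets of stopping positions computes every $A(y)$ in total time $O_w(nt^{2w+1})=O_w(nm)$. Tree decompositions of fixed width are found in linear time [Bodlaender, 1996], and the marking is linear too. Equal patches are identified by sorting. ∎

### Proof of Theorem 2

Write $a=(a_1,\dots,a_k)$ for a choice of chains. Introduce parameters $\rho_i,\sigma_{c,i},u_a\in(0,\frac12]$, and define the tables as follows.

- The root $r_i$ equals 1 with probability $\rho_i$.
- Each chain starts in state 0, and state 1 is absorbing. From state 0, chain $c$ switches to 1 at step $i$ with probability $\sigma_{c,i}$ if $r_i=1$, and never if $r_i=0$.
- The utility $U_a$ equals $u_a$ if all its arguments are 1, and equals 0 otherwise.

Every table entry is 0, 1, a parameter, or one minus a parameter.

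Write $F\asymp F'$ if each function is at most a constant times the other on the parameter domain. The constants may depend on the diagram and the circuit. Splitting according to the steps at which the chains switch gives
$$\mathrm{MEU}\asymp g=\sum_a u_a\sum_{i_1,\dots,i_k}\ \prod_{i\in\{i_1,\dots,i_k\}}\rho_i\ \prod_{j=1}^k\sigma_{a_j,i_j}.$$
The monomials of least degree in $g$ are those with $i_1=\dots=i_k$, namely
$$M_{a,i}=u_a\,\rho_i\prod_{j=1}^k\sigma_{a_j,i}.$$

Take a monotone circuit for the diagram. Replace each max gate by a sum gate, and each input of the form one minus a parameter by the constant 1. By induction, every gate changes by at most a constant factor. The new circuit thus computes a polynomial $F$ with nonnegative coefficients such that $F\asymp g$.

Substitute $\eta^{\alpha_j}$ for the $j$-th parameter, with all $\alpha_j>0$, and let $\eta\to0$. This shows that the minimum of $\langle\alpha,e\rangle$ over the exponent vectors $e$ is the same for $F$ and for $g$. Taking $\alpha$ near $(1,\dots,1)$, we see that the least-degree exponent vectors of $F$ and of $g$ have the same convex hull. Those of $g$ are 0/1 vectors, so they are vertices of this hull and are its only integer points. Hence the least-degree monomials of $F$ are exactly the $M_{a,i}$.

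Now remove the gates that compute zero. At each sum gate, discard an operand if its least degree exceeds that of the other. The resulting circuit computes the least-degree homogeneous part of $F$.

Schnorr [1976] proved the following. Suppose that a polynomial has $s$ monomials, and that none of them divides the product of two of them unless it is one of those two. Then every $(+,\times)$ circuit with nonnegative constants computing it has at least $s-1$ sum gates.

This condition holds here. A monomial of our polynomial that divides $M_{a,i}M_{a',i'}$ takes its first index from $\{a,a'\}$ and its second from $\{i,i'\}$. If it equals neither factor, then $a\ne a'$, $i\neq i'$, and by symmetry it is $M_{a,i'}$. For $j$ with $a_j\ne a'_j$, it contains $\sigma_{a_j,i'}$, which does not occur in the product.

The circuit therefore has at least $q^kL-1$ gates. Since $n\le(k+1)qL$ and $m=q^k$, we have $q^kL\ge nm^{1-1/k}/(k+1)$. ∎

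### Proof of Theorem 3

Write $P_i$ for the table of $x_i$. Since $2w-4=2k-2$, every cluster has at most $2k-1$ variables.

Fix $a$. The sum node of $U_a$ has the factors $U_a,P_1,\dots,P_{a+L}$. Say that a factor is *below* a cluster if it is an operand in the subtree of that cluster. Call a cluster of this junction tree *principal for $a$* if $P_a$ or $P_{a+L}$ is below it.

Consider a non-principal cluster. Let $i\le i'$ be the least and greatest indices strictly between $a$ and $a+L$ whose tables are below it, if there are any. Then $P_{i-1}$ and $P_{i'+1}$ are not below it. The variables $x_{i-k},\dots,x_{i-1}$ are shared by $P_{i-1}$ and $P_i$, so they have not been eliminated and belong to the cluster. The same holds for $x_{i'-k+1},\dots,x_{i'}$. These two sets of $k$ variables must intersect, so $i'-i+1<k$.

Each of the $L-1$ tables strictly between $P_a$ and $P_{a+L}$ is an operand of a principal cluster, or is below a non-principal operand of one. The clusters principal for $a$ therefore have at least $(L-1)/k$ operands in total. No two of them are merged with each other, since their subtrees differ.

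Clusters that are merged have the same variables and the same factors below them. If a cluster is principal for $a$, one of the following holds:

- $a+L$ is the greatest index of a table below it;
- $U_a$ is below it;
- $P_a$ is below it and $U_a$ is not, so that $x_a$ is one of its variables.

Each of the first two cases determines $a$, and the third leaves at most $2k-1$ choices. A merged cluster is thus principal for at most $2k+1$ values of $a$. Summing over the $L$ values of $a$, the size is at least $L(L-1)/(k(2k+1))\ge L(L-1)/(2w^2)$. ∎

### Proof of Theorem 4

Add isolated vertices to make $\nu$ a power of 2. Given vertex sets $V_1,\dots,V_{2k}$, call $(v_1,\dots,v_{2k})\in\prod_iV_i$ a *solution* if its entries are pairwise adjacent.

**Isolation.** For each $i$, choose $j_i$ uniformly in $\{0,\dots,\log_2\nu\}$, and put each vertex in $V_i$ independently with probability $2^{-j_i}$. Suppose that the graph has a clique of size $2k$, and reveal the sets one at a time.

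Let $c\ge1$ be the number of vertices used in position $i$ by the solutions still possible. If $c\le2^{j_i}<2c$, exactly one of them is kept with probability at least $1/(2e)$. Hence exactly one solution remains with probability $\Omega_k(\log^{-2k}\nu)$.

**The diagram.** Read positions modulo $2k$, and let $W_i=\{i+1,\dots,i+k\}$. A *clique on $W_i$* assigns pairwise adjacent vertices $v_p\in V_p$ to the positions $p\in W_i$.

For $0\le i\le k$, create a binary variable $x_i(\omega)$ for each clique $\omega$ on $W_i$, and a binary variable $y_i(\omega)$ for each clique $\omega$ on $W_{-i}$. Since $W_k=W_{-k}$, we can identify $x_k(\omega)$ with $y_k(\omega)$. These identified variables are independent fair coins.

For $i<k$, the variable $x_i(\omega)$ copies one of $\nu$ candidates chosen uniformly, with one candidate for each vertex $v$.

- If $v\in V_{i+k+1}$ is adjacent to all of $\omega$, the candidate is $x_{i+1}(\omega')$, where $\omega'$ drops position $i+1$ and puts $v$ in position $i+k+1$.
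- Otherwise, the candidate is a fresh fair coin.

The choice is implemented by a complete binary tree of variables, each copying one of its two parents with equal probability. Define $y_i(\omega)$ symmetrically, dropping position $k-i$ and adding position $-i$.

For each clique $\omega$ on $W_0$, add a utility equal to 1 if $x_0(\omega)=y_0(\omega)$, and to 0 otherwise. There are $m$ utilities and no decisions, and $N=O_k(\nu^{k+1})$.

**Its value and width.** The ancestors of $x_0(\omega)$ form a tree, because the window $W_i$ records all $i$ vertices chosen so far. The same holds for $y_0(\omega)$.

Consider a coin $x_k(\omega')$, and write $(\omega,\omega')=(v_1,\dots,v_{2k})$. This coin is an ancestor of $x_0(\omega)$ exactly when $v_p$ and $v_{p'}$ are adjacent for all $p\le k<p'$ with $p'-p\le k$. It is an ancestor of $y_0(\omega)$ exactly when they are adjacent for all $p\le k<p'$ with $p'-p\ge k$. So the common ancestors correspond to the solutions extending $\omega$.

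Each side copies a given common ancestor with probability $\nu^{-k}$, independently of the other side. If there are $s$ solutions, then
$$\mathrm{MEU}=\tfrac12m+\tfrac12s\,\nu^{-2k}.$$

If $s\le1$, each sum node consists of two trees of families, joined by the utility and by at most one common coin. Eliminate from the leaves all variables off the two paths to that coin, or all variables if there is no such coin. This creates hyperedges of size at most 2 and leaves at most a cycle. Hence $w_{mcdag}\le2$.

**The test.** Run the assumed algorithm, stopping it at its time bound. If it returns an MCDAG, evaluate this modulo 3. That takes linear time, since the width is bounded, all table entries are dyadic, and there is no max node.

Report a clique if the run fails or if the value differs from $m/2$ (modulo 3 in the second case). If $s=0$, no clique is reported. If $s=1$, one is reported. If $s>1$, any report is correct. Repeating the whole procedure $O_k(\log^{2k+1}\nu)$ times gives the right answer with high probability. ∎
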